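# Calibration Without Coverage: The Exact Radius for Robust Contextual LP

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict-then-calibrate sizes an uncertainty set so that it contains the objective vector of a linear program with probability $\alpha$. The downstream problem needs less, namely that the worst-case cost of every decision bounds its value-at-risk. In this paper, we ask how small a radius can be certified for this weaker requirement when the residual distribution is arbitrary. We propose a tuning-free algorithm built on a product over pairs of residuals, and we prove that it is valid in finite samples for every distribution. On every centered Gaussian distribution, in any dimension and with any covariance, its radius is within a factor $1+o(1)$ of the smallest radius that any valid algorithm can output, as the risk and confidence levels tend to one. The optimal radius is an explicit function of the covariance spectrum. At a fixed risk level, a polynomial-time relaxation is optimal up to a constant factor. We also find the exact radius for boxes, and show that no other shape improves on the ellipsoid for high-dimensional isotropic residuals.

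## 1 Introduction

Robust contextual linear programming (LP) minimizes the value-at-risk (VaR) of a linear cost after observing covariates. Sun, Liu and Li (2023) approach it by predicting the objective vector, fitting a box or an ellipsoid to the residuals, and choosing a scalar radius on held-out data. Their radius achieves a prescribed coverage probability almost exactly. However, coverage is an expensive way to bound VaR. For standard Gaussian residuals in $\mathbb R^n$ it requires a radius of order $\sqrt n$, whereas a decision maker who knows the distribution needs only a constant. We study how much of this gap $T$ calibration samples can close without trusting any model for the residual distribution.

Our contributions are as follows.

- First, we develop a calibration algorithm that bounds VaR in all directions without covering the objective vector. Its guarantee rests on an inequality for products over pairs of i.i.d. samples.
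- Second, we determine the optimal radius, including the leading constant, separately for every Gaussian covariance. The algorithm attains it without knowing the covariance, while the lower bound also applies to algorithms designed for that covariance.
- Third, we give a polynomial-time version and extend the analysis to other shapes.

We now review the related literature.

**Coverage-based uncertainty sets.** Hong, Huang and Lam (2021) and Sun et al. (2023) choose the radius as an order statistic. Later work learns richer shapes while retaining coverage (Patel et al., 2023; S. Chen et al., 2026). These methods need few samples, but additional samples do not remove the factor $\sqrt n$.

**Guarantees without coverage.** It is well known that coverage is unnecessary (Ben-Tal et al., 2009). Our validity criterion is that of Bertsimas, Gupta and Kallus (2018), who construct sets from hypothesis tests. Sample approximations of chance constraints use sample sizes linear in the dimension (Luedtke and Ahmed, 2008). Recent methods calibrate the loss of a specified downstream problem (Zhou and Zhu, 2025; Stratigakos et al., 2026; Zhao et al., 2026), whereas our set serves all constraints at once. We are not aware of an earlier determination of the exact optimal radius under this criterion.

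**High-dimensional testing.** Removing the diagonal of a Gram matrix is standard in mean testing (Chen and Qin, 2010; Blanchard and Fermanian, 2021), and subset sums of inner products appear in robust mean testing (Canonne et al., 2023). Requiring correctness on all distributions and efficiency on Gaussians parallels testable learning (Rubinfeld and Vasilyan, 2023; see also X. Chen et al., 2026). Our lower bound adapts the truncated second moment method for sparse spiked models (Butucea and Ingster, 2013; Perry et al., 2018). We combine it with the resampling argument of distribution-free inference (Barber, 2020).

## 2 Problem Setup

After observing covariates $z$ and constraints $(A,b)$, we wish to minimize $\mathrm{VaR}_\alpha[c^\top x\mid z]$, the conditional $\alpha$-quantile of the cost, subject to $Ax\le b$. A prediction $\hat f(z)\in\mathbb R^n$ and an invertible scale matrix $\hat\sigma(z)$ have been fitted on separate data. The standardized residual is
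$$\xi=\hat\sigma(z)^{-1}(c-\hat f(z)).$$
The ellipsoid $\{\hat f(z)+\hat\sigma(z)y:\|y\|\le\eta\}$ leads to the robust problem
$$\mathrm{OPT}(z)=\min_{Ax\le b}\ \hat f(z)^\top x+\eta\|\hat\sigma(z)^\top x\|.\tag{1}$$
Here $\|\cdot\|$ denotes the Euclidean or operator norm. We choose $\eta$ from residuals $\xi_1,\dots,\xi_T$ drawn i.i.d. from an unknown law $P$. The ideal choice is
$$\eta(P)=\sup_{\|u\|=1}\mathrm{VaR}_\alpha[u^\top\xi].$$

**Definition 1.** A possibly randomized rule $\check\eta=\check\eta(\xi_1,\dots,\xi_T)\in[0,\infty]$ is *valid* if $\mathbb P(\check\eta\ge\eta(P))\ge1-\delta$ for every law $P$ on $\mathbb R^n$.

We use the next assumption only to translate validity into a conditional guarantee for (1).

**Assumption 1.** The residual $\xi$ is independent of $(z,A,b)$.

This is the scale model that motivates the ellipsoid of Sun et al., with normality removed. Their marginal guarantee does not require it, but conditional guarantees generally need some structure (Barber et al., 2021). Under Assumption 1, the objective of (1) bounds the conditional VaR of every $x$ if and only if $\eta\ge\eta(P)$.

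Throughout, we write
$$\epsilon=1-\alpha,\qquad k=\epsilon T,\qquad L=\log(1/\epsilon),\qquad \ell=\log(2/\delta),$$
and assume $\alpha>1/2$, $\delta\le1/4$ and $k\ge8\ell$. Thus $k$ is the expected number of samples in a tail of probability $\epsilon$.

For a positive semidefinite $\Sigma\neq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, we call $P$ *$\Sigma$-sub-Gaussian* if $\mathbb E e^{u^\top\xi}\le e^{u^\top\Sigma u/2}$ for all $u$. The letter $C$ denotes absolute constants, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.

## 3 Robust Contextual LP with Pairwise Calibration

If $\eta(P)>\eta_0>0$, then about $k$ or more residuals lie in a half-space at distance $\eta_0$ from the origin. Algorithm 1 examines every candidate subset and bounds this distance in two ways.

> **Algorithm 1: Pairwise Uncertainty Quantification**
>
> 1. Input: residuals $\xi_1,\dots,\xi_T$ and parameters $\alpha,\delta$.
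> 2. Let $m$ be the largest integer with $\mathbb P(\mathrm{Bin}(T,\epsilon)\le m)\le\delta/2$.
> 3. Let $R=\max_t\|\xi_t\|$. If $R=0$, output $0$.
> 4. For each $S\subset\{1,\dots,T\}$ of size $m$, compute
> $$D(S)=\min\{\|y\|^2:y\in\mathrm{conv}(\xi_t:t\in S)\},$$
> $$J(S)=R^2\Bigg[1-\Bigg(\frac\delta2\prod_{\{s,t\}\subset S,\ s\ne t}\Big(1-\frac{\xi_s^\top\xi_t}{R^2}\Big)\Bigg)^{1/\binom m2}\Bigg]^+.$$
> 5. Output: $\hat\eta=\big(\max_S\min\{D(S),J(S)\}\big)^{1/2}$.

The score $D$ corresponds to in-sample VaR, and it keeps $\hat\eta$ at or below the $m$-th largest residual norm. In high dimensions it overfits, because $m$ orthogonal vectors of length $R$ already give $D=R^2/m$. On the same vectors, $J$ is at most $R^2\ell/\binom m2$.

Algorithm 1 enumerates subsets. For a polynomial-time alternative, let $G$ be the $T\times T$ matrix with $G_{st}=\xi_s^\top\xi_t$ for $s\ne t$ and zero diagonal, and define
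$$\tilde\eta^2=\frac{3\|G\|}{m-1}+\frac{2R^2\ell}{m(m-1)}.\tag{2}$$

### 3.1 Algorithm Analysis

The guarantee comes from the following inequality. All proofs are in the appendices.

**Lemma 1.** *Let $W\ge0$ be a bounded symmetric measurable kernel on a Borel set $\mathcal Y\subset\mathbb R^n$. Suppose $\iint W\,d\nu\,d\nu\le w$ for every probability measure $\nu$ on $\mathcal Y$. Then any i.i.d. $Y_1,\dots,Y_m$ in $\mathcal Y$ satisfy*
$$\mathbb E\prod_{i<j}W(Y_i,Y_j)\le w^{\binom m2}.$$

Its proof uses the mutual information chain rule behind correlation rounding and finite de Finetti theorems (Raghavendra and Tan, 2012; Berta et al., 2023).

**Proposition 1.** *The rule $\hat\eta$ is valid and $\hat\eta\le\tilde\eta$. Hence $\tilde\eta$ is also valid.*

**Corollary 1.** *Under Assumption 1, use either radius in (1). With probability at least $1-\delta$ over the calibration data, simultaneously for all $(z,A,b)$, every optimal solution $x^*$ satisfies $\mathrm{VaR}_\alpha[c^\top x^*\mid z]\le\mathrm{OPT}(z)$.*

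To describe the optimal radius, let $h(\beta)=\beta-\log(1+\beta)$ and define
$$\rho=\frac1k\max\Big\{\sum_i\lambda_i\beta_i:\ \beta_i\ge0,\ \sum_ih(\beta_i)\le2kL\Big\},\qquad
\Lambda=\rho+\frac{2\ell\operatorname{tr}\Sigma}{k^2}.\tag{3}$$
We consider any sequence of problems in which
$$\alpha\to1,\qquad\delta\to0,\qquad k/\ell\to\infty.\tag{4}$$
The dimension and the covariance may vary arbitrarily along the sequence. The next proposition is our main result.

**Proposition 2.** *Under (4), the following hold for every fixed $\gamma>0$.*

*(a) If $P$ is $\Sigma$-sub-Gaussian, then $\mathbb P(\hat\eta^2\le(1+\gamma)\Lambda)\to1$.*

*(b) If $P=N(0,\Sigma)$, then every valid rule, including one that depends on $\Sigma$, satisfies $\mathbb P(\check\eta^2\ge(1-\gamma)\Lambda)\to1$.*

Thus one algorithm is asymptotically optimal on each centered Gaussian instance. This adaptivity matters because the preliminary scale $\hat\sigma$ cannot be expected to whiten high-dimensional residuals. We also have finite-sample bounds.

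**Proposition 3.** *(a) If $P$ is $\Sigma$-sub-Gaussian, then with probability at least $1-3e^{-k}$,*
$$\hat\eta^2\le C\Lambda,\qquad
\tilde\eta^2\le C\Big(\frac{\|\Sigma\|}\epsilon+\frac{\|\Sigma\|_F}{\epsilon\sqrt T}+\frac{\ell\operatorname{tr}\Sigma}{\epsilon^2T^2}\Big).$$
*(b) There is $c_\alpha>0$, depending only on $\alpha$, such that on $P=N(0,\Sigma)$ every valid rule satisfies, with probability at least $1/2$,*
$$\check\eta^2\ge c_\alpha\Big(\|\Sigma\|+\frac{\|\Sigma\|_F}{\sqrt T}+\frac{\operatorname{tr}\Sigma}{T^2}\Big).$$

### 3.2 Value of More Calibration Data

**Three sources of conservatism.** For $\Sigma=I$, formula (3) has three regimes.

| Dimension | $\Lambda$ to first order | What the radius must allow for |
|---|---|---|
| $n\ll kL$ | $2L$ | The actual Gaussian tail |
| $kL\ll n\ll k^3L/\ell^2$ | $2\sqrt{nL/k}$ | An undetectable shifted cluster of mass $\epsilon$ |
| $n\gg k^3L/\ell^2$ | $2n\ell/k^2$ | About $k^2/(2\ell)$ atoms, none observed twice |

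The lower bound combines all three in a single distribution.

**Comparison with other rules.** Fix $\alpha$ and $\delta$, and let $P=N(0,I)$. By Proposition 3, the optimal radius has order
$$1+(n/T)^{1/4}+\sqrt n/T,$$
and (2) attains it. When $n\gg T$, a radius that bounds every *in-sample* VaR has order at least $\sqrt{n/T}$, since the residuals are nearly orthogonal. For $T=\sqrt n$, coverage therefore gives $n^{1/2}$, in-sample VaR gives $n^{1/4}$, and pairwise calibration gives $n^{1/8}$. In particular, an optimal certificate holds for the population even though it fails for the empirical distribution.

## 4 Extension to Other Uncertainty Sets

For boxes, we define validity with $\|u\|_1=1$ in place of $\|u\|=1$. The rule
$$\hat\eta_\square=\max_{|S|=m}\Big\|\frac1m\sum_{t\in S}\xi_t\Big\|_\infty$$
is computed by sorting each coordinate.

**Proposition 4.** *The rule $\hat\eta_\square$ is valid for boxes. For $\Sigma=I$, both parts of Proposition 2 hold for boxes, with $\hat\eta_\square$ in place of $\hat\eta$ and $\Lambda_\square=2L+2(\log n)/k$ in place of $\Lambda$.*

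More generally, call a data-dependent closed set $\mathcal U\subset\mathbb R^n$ valid if, for every $P$, with probability at least $1-\delta$,
$$\sup_{y\in\mathcal U}u^\top y\ge\mathrm{VaR}_\alpha[u^\top\xi]\quad\text{for all }u.$$
Proposition 2(b) applies to $\sup_{y\in\mathcal U}\|y\|$. In high dimensions, the set must also extend this far in most directions.

**Proposition 5.** *Assume (4), $P=N(0,I)$ and $n/(kL)\to\infty$. Let $\mathcal U$ be any valid set, and let $u$ be a uniform unit vector independent of the data. For every fixed $\gamma>0$,*
$$\mathbb P\Big(\sup_{y\in\mathcal U}u^\top y\ge(1-\gamma)\sqrt\Lambda\Big)\to1.$$

## 5 Conclusion

We have determined how far the final step of predict-then-calibrate can shrink an uncertainty set while still certifying VaR for every residual distribution. Two questions remain open. One is the exact constant at a fixed risk level. The other is the best radius attainable in polynomial time as $\alpha\to1$. The hidden clusters in our lower bound form a sparse spiked covariance model after transposition, which suggests a computational gap (Berthet and Rigollet, 2013).

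## A Supplementary for Section 3

Standard tools are stated in Appendix C. The binomial Chernoff bound, and the fact that a binomial median is at most $\lceil k\rceil$, give
$$\lfloor k-\sqrt{2k\ell}\rfloor\le m\le k.$$
Hence $m\ge\lfloor k/2\rfloor\ge8$ and $\binom Tm\le e^{k(L+1)}$. Under (4), $k\to\infty$ and $m/k\to1$.

### A.1 Proof for Lemma 1

By adding a constant to $W$ and $w$ and letting it decrease to zero, we may assume that $W$ is bounded away from zero. Let $\nu_0$ be the law of $Y_1$, and let $Z$ be the expectation to be bounded. Define an exchangeable law $Q$ with density $Z^{-1}\prod_{i<j}W(Y_i,Y_j)$ relative to $\nu_0^{\otimes m}$. Then
$$\log Z=\sum_{i<j}\mathbb E_Q\log W(Y_i,Y_j)-\mathrm{KL}(Q\,\|\,\nu_0^{\otimes m}).$$
The relative entropy from a product measure is at least that from the product of the marginals. By the chain rule, with mutual information computed under $Q$,
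$$\mathrm{KL}(Q\,\|\,\nu_0^{\otimes m})\ge\sum_jI(Y_j;Y_{<j})=\sum_{i<j}I(Y_i;Y_j\mid Y_{<i}).$$
Fix $i<j$ and condition on $Y_{<i}$. By exchangeability, the conditional law $\Pi$ of $(Y_i,Y_j)$ has two equal marginals, say $\nu$. Jensen's inequality gives
$$\int\log W\,d\Pi\le\mathrm{KL}(\Pi\,\|\,\nu\otimes\nu)+\log\iint W\,d\nu\,d\nu.$$
Averaging yields $\mathbb E_Q\log W(Y_i,Y_j)\le I(Y_i;Y_j\mid Y_{<i})+\log w$. Summing over pairs gives $\log Z\le\binom m2\log w$. ∎

### A.2 Proof for Proposition 1 and Corollary 1

We may assume $\eta(P)>0$. Fix $0<\eta_0<\eta(P)$. There is a unit vector $u$ such that $\mathcal H=\{y:u^\top y>\eta_0\}$ has probability greater than $\epsilon$. With probability at least $1-\delta/2$, at least $m+1$ residuals lie in $\mathcal H$.

Break ties between norms with independent uniform labels. Condition on the index, value and label of the longest residual. The other residuals are then i.i.d. in the ball of radius $R$. Condition also on which of them belong to $\mathcal H$. If at least $m$ do, let $S$ consist of the first $m$. These residuals are i.i.d. in $\mathcal Y=\mathcal H\cap\{\|y\|\le R\}$.

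On $\mathcal Y$, the kernel $W(y,y')=1-y^\top y'/R^2$ is nonnegative, and
$$\iint W\,d\nu\,d\nu=1-\frac{\|\int y\,d\nu\|^2}{R^2}\le1-\frac{\eta_0^2}{R^2}.$$
By Lemma 1 and Markov's inequality, with conditional probability at least $1-\delta/2$, the product in $J(S)$ is at most $(2/\delta)(1-\eta_0^2/R^2)^{\binom m2}$. This means $J(S)\ge\eta_0^2$. Also $D(S)\ge\eta_0^2$, since $\mathcal H$ is convex. Thus $\mathbb P(\hat\eta<\eta_0)\le\delta$, and letting $\eta_0\uparrow\eta(P)$ proves validity.

Next, let $G_S$ be the principal submatrix of $G$ on $S$. Let $U_S$ and $V_S$ be the averages of $G_{st}$ and $G_{st}^2$ over distinct $s,t\in S$. Taking the sample mean as a point of the convex hull gives
$$D(S)\le U_S^++R^2/m.\tag{5}$$
We have $1-e^{-y}\le y$ for all $y$, and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. So if all entries of $G_S$ have absolute value at most $R^2/2$, then
$$J(S)\le U_S^++\frac{V_S}{R^2}+\frac{2R^2\ell}{m(m-1)}.\tag{6}$$
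Note that $U_S^+\le\|G_S\|/(m-1)$ and $V_S\le\|G_S\|^2/(m-1)$. Using (6) if $\|G_S\|\le R^2/2$, and (5) otherwise, we obtain
$$\hat\eta^2\le\frac{3\max_S\|G_S\|}{m-1}+\frac{2R^2\ell}{m(m-1)}\le\tilde\eta^2.\tag{7}$$

Finally, Assumption 1 implies $\mathrm{VaR}_\alpha[c^\top x\mid z]\le\hat f(z)^\top x+\eta(P)\|\hat\sigma(z)^\top x\|$ for all $x$. This proves the corollary. ∎

### A.3 Proof for Propositions 2(a) and 3(a)

For $x\ge0$, define
$$H(x)=\max\Big\{\sum_i\lambda_i\beta_i:\ \beta_i\ge0,\ \sum_ih(\beta_i)\le2x\Big\},$$
so that $k\rho=H(kL)$. The function $H$ is increasing and concave, with $H(0)=0$. Moreover,
$$\max\{2\lambda_1x,\ 2\|\Sigma\|_F\sqrt x\}\le H(x)\le2\lambda_1x+2\|\Sigma\|_F\sqrt x.\tag{8}$$
The lower bound follows from $h(\beta)\le\min\{\beta,\beta^2/2\}$. The upper bound follows from $\beta\le h(\beta)+\sqrt{2h(\beta)}$ and Cauchy–Schwarz.

**Lemma 2.** *Let $P$ be $\Sigma$-sub-Gaussian. Let $Z$ be either $\|\xi_1\|^2-\operatorname{tr}\Sigma$ or $\sum_{s,t}\Omega_{st}G_{st}$, where $\Omega$ is a fixed symmetric matrix with $\|\Omega\|_F\le1$. Then $\mathbb P(Z>H(x))\le e^{-x}$ for all $x>0$.*

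*Proof.* Let $\psi(y)=-\log(1-y)-y$ and $0<\mu<1/\lambda_1$. We first show that
$$\log\mathbb Ee^{\mu Z/2}\le\tfrac12\sum_i\psi(\mu\lambda_i).\tag{9}$$
For the norm, this follows from $\mathbb Ee^{\mu\|\xi\|^2/2}=\mathbb Ee^{\sqrt\mu\,g^\top\xi}\le\mathbb Ee^{\mu g^\top\Sigma g/2}$, where $g$ is an independent standard Gaussian.

For the second variable, we may set the diagonal of $\Omega$ to zero. Since $Z$ is affine in each residual, replacing the residuals one at a time by $N(0,\Sigma)$ vectors cannot decrease $\mathbb Ee^{\mu Z/2}$. The eigenvalues $\omega_j$ of $\Omega$ sum to zero, so the Gaussian value of the left side of (9) is $\frac12\sum_{i,j}\psi(\mu\lambda_i\omega_j)$. The power series of $\psi$ gives $\psi(\mu\lambda_i\omega_j)\le\omega_j^2\psi(\mu\lambda_i)$, which proves (9).

Choose $\mu$ so that $\beta_i=\mu\lambda_i/(1-\mu\lambda_i)$ satisfies $\sum_ih(\beta_i)=2x$. Then $H(x)\ge\sum_i\lambda_i\beta_i$ and $\mu\lambda_i\beta_i-\psi(\mu\lambda_i)=h(\beta_i)$. Markov's inequality finishes the proof. ∎

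*Proof of Proposition 3(a).* Apply Lemma 2 to $\Omega=\pm uu^\top$, with $u$ in a $1/4$-net of the unit sphere of $\mathbb R^S$ or $\mathbb R^T$. Apply it also to each residual norm. Union bounds show that each of
$$\max_S\|G_S\|\le2H(CkL),\qquad\|G\|\le2H(CT),\qquad R^2\le\operatorname{tr}\Sigma+H(k+\log T)$$
fails with probability at most $e^{-k}$. Substitute these into (7) and (2). The claims follow from (8), $k+\log T\le CkL\le CT$ and $\ell\le k$. ∎

*Proof of Proposition 2(a).* We establish three estimates, each with probability tending to one.

First, take $\Omega_{st}=1/m$ on $S\times S$ and $x=k(L+2)$. A union bound and the concavity of $H$ give
$$\max_SU_S\le\frac{H(k(L+2))}{m-1}\le(1+o(1))\rho.$$

Second, $\log T=L+\log k=o(kL)$, so $H(3\log T)=o(k\rho)$ by (8). Therefore
$$R^2\le\operatorname{tr}\Sigma+o(k\rho),\qquad\max_{s,t}|G_{st}|=o(k\rho).$$

Third, let $j=\lceil\sqrt k\rceil$. Each $V_S$ is the average of $V_{S'}$ over its subsets $S'$ of size $j$. The Frobenius unit sphere of symmetric $j\times j$ matrices with zero diagonal has a $1/2$-net of size at most $e^{j^2}$. Hence all subsets of size $j$ satisfy $\|G_{S'}\|_F\le2H(x)$, where $x=j\log T+2j^2=O(\sqrt kL+k)$. By (8),
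$$\max_SV_S\le\frac{CH(x)^2}k=O\Big(\lambda_1^2(L^2+k)+\|\Sigma\|_F^2\big(L/\sqrt k+1\big)\Big)=o(k\rho^2).$$
The last step uses $k\rho^2\ge4\max\{\lambda_1^2kL^2,\|\Sigma\|_F^2L\}$.

If $R^2\le\gamma k\rho/2$, then (5) gives $\hat\eta^2\le(1+\gamma/2+o(1))\rho$. Otherwise (6) applies to every $S$, and $V_S/R^2=o(\rho)$. In that case
$$\hat\eta^2\le(1+o(1))\Big(\rho+\frac{2\ell(\operatorname{tr}\Sigma+o(k\rho))}{k^2}\Big)=(1+o(1))\Lambda.\qquad∎$$

### A.4 Essential Lemmas for the Lower Bounds

The first lemma identifies clusters that cannot be detected. Let $S$ contain each of $1,\dots,N$ independently with probability $p$, and put $a_t=1\{t\in S\}-p$. Independently draw $\theta\sim N(0,\mathrm{diag}(v_i))$ and standard Gaussian vectors $g_t$, and set
$$X_t=g_t+a_t\theta.$$
Let $\mathbb E_0$ denote expectation when the $X_t$ are i.i.d. standard Gaussian. Given $S$, the likelihood ratio is
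$$\mathcal L_S=\mathbb E_{\theta'}\exp\Big(\theta'^\top\sum_ta_tX_t-\tfrac12\|a\|^2\|\theta'\|^2\Big),$$
where $\theta'$ is an independent copy of $\theta$. For a second set $S'$, let $r=a^\top a'$. If $|r|\max_iv_i\le1/2$, then
$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=\mathbb Ee^{r\theta^\top\theta'}=\prod_i(1-v_i^2r^2)^{-1/2}\le\exp\Big(r^2\sum_iv_i^2\Big).\tag{10}$$

**Lemma 3.** *Fix $B<\infty$ and $\tau\in(0,1)$. Suppose $p\to0$, $\kappa=pN\to\infty$, and*
$$\max_i\kappa v_i\le B,\qquad\sum_ih(\kappa v_i)\le2(1-\tau)\kappa L_p,\qquad L_p=\log(1/p).$$
*Then the total variation distance between the laws of $(X_t)$ and $(g_t)$ tends to zero.*

*Proof.* Since $h(y)\ge y^2/(2+2y)$, we have $\sum_i(\kappa v_i)^2\le C_0\kappa L_p$ with $C_0=4(1+B)$.

*Truncation.* Call $S$ regular if $|S|\le\kappa+\kappa^{2/3}$, which has probability tending to one. For regular $S,S'$, both $r$ and $r'=\sum_{t\in S}a_t'^2$ equal $|S\cap S'|+O(p\kappa)$.

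Generate the data using $S$, and let $w=r\theta+\sum_{t\in S}a'_tg_t$. Integrating over $(g_t)_{t\notin S}$ and then over $\theta'$ gives
$$\Psi_{S,S'}:=\log\mathbb E\big[\mathcal L_{S'}\mid\theta,(g_t)_{t\in S}\big]=\frac12\sum_i\frac{v_iw_i^2}{1+v_ir'}-\frac12\sum_i\log(1+v_ir').$$
The first sum is the squared norm of a centered Gaussian vector with independent coordinates of variances
$$d_i=\frac{v_i(v_ir^2+r')}{1+v_ir'}=v_ir'+O(p\kappa^2v_i^2).$$
In particular, $d_i=O(\kappa v_i)$. By Lemma 2 and (8), this sum is at most $\sum_id_i+O(\kappa\sqrt{L_p})$, except with probability $e^{-2\kappa}$.

For fixed $S$, the variable $\Psi_{S,S'}$ depends on $S'$ only through $S\cap S'$ and $|S'|$. There are at most $4^\kappa(2\kappa+1)$ possibilities. Hence there is an event $\mathcal E_S$ of probability $1-o(1)$, determined by $\theta$ and $(g_t)_{t\in S}$, on which all regular $S'$ satisfy
$$\Psi_{S,S'}\le\tfrac12\sum_ih(v_ir')+o(\kappa L_p)\le(1-\tau)rL_p+o(\kappa L_p).\tag{11}$$
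The errors are uniform in $S,S'$. The last step uses $h(v_ir')\le(1+o(1))(r'/\kappa)h(\kappa v_i)$. This holds because $r'\le(1+o(1))\kappa$, the ratio $h(y)/y$ increases, and the ratio $h(y)/y^2$ decreases.

*Second moment.* Let $\mathcal L'$ be the density, relative to the standard Gaussian law, of the data restricted to the event that $S$ is regular and $\mathcal E_S$ occurs. Then $\mathbb E_0\mathcal L'\to1$ and $\mathcal L'\le\mathbb E_{S'}[1\{S'\text{ regular}\}\mathcal L_{S'}]$. Consequently, for independent $S,S'$,
$$\mathbb E_0\mathcal L'^2\le\mathbb E_{S,S'}\big[1\{S,S'\text{ regular}\}\,\Gamma\big],\qquad\Gamma=\mathbb E[1_{\mathcal E_S}\mathcal L_{S'}\mid S,S'].$$
We can bound $\Gamma$ by (10) or by the exponential of (11).

The overlap $r$ is a sum of independent centered variables bounded by one, with total variance at most $p\kappa$. Fix $0<\omega<1/(4C_0)$. Bennett's inequality gives, eventually,
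$$\mathbb P(r\ge y)\le e^{-(1-o(1))yL_p}\quad(y\ge\omega\kappa),\qquad
\mathbb P(|r|\ge y)\le2e^{-y^2L_p/(2\omega\kappa)}\quad(0\le y\le\omega\kappa).$$
Regular pairs cannot have $r<-\omega\kappa$, since $r\ge-O(p\kappa)$. By (11), the pairs with $r>\omega\kappa$ contribute at most
$$\sum_{j\ge0}e^{-(\tau-o(1))(\omega\kappa+j)L_p}=o(1).$$
For $|r|\le\omega\kappa$, (10) gives $\Gamma\le e^{C_0L_pr^2/\kappa}$. These pairs contribute at most
$$1+2\int_0^\infty e^{x-x/(2\omega C_0)}\,dx\le1+8\omega C_0.$$
Since $\omega$ is arbitrary, $\mathbb E_0(\mathcal L'-1)^2\to0$. The discarded event has vanishing probability, so the lemma follows. ∎

The second lemma turns a hidden cluster into a bound on the radius. After a rotation, assume $\Sigma=\mathrm{diag}(\lambda_i)$. With $N=T$, let $Q$ be the law of
$$\xi_t=\Sigma^{1/2}(g_t+\chi_ta_t\theta),\qquad t=1,\dots,T.$$
We use two versions of this model.

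- *Without a gate*, $\chi_t=1$ and $\pi=1$.
- *With a gate* at $g_*\ge0$, we take $\chi_t=1\{g_{t1}\ge g_*\}$, $\pi=\bar\Phi(g_*)$ and $v_1=0$.

Call sample $t$ *marked* if $t\in S$ and $\chi_t=1$. This has probability $\pi p$. For an integer $M\ge2$, let
$$\Delta=\sum_i\lambda_i\big((1-p)^2v_i+1/M\big),$$
where the term $i=1$ is replaced by $\lambda_1g_*^2$ if there is a gate.

**Lemma 4.** *Suppose $\max_iv_i\le1/2$, $K\le M$ is a positive integer, and $\zeta\in(0,1)$ satisfies $(1-\zeta)\pi p>\epsilon$. For every valid rule and every $s>0$,*
$$Q(\check\eta<\sqrt\Delta-2s)\le\frac\delta{\prod_{i=0}^{K-1}(1-i/M)}+\mathbb P(\mathrm{Bin}(T,\pi p)>K)+\frac{3\lambda_1}{\zeta s^2}.$$

*Proof.* Given $\theta$, the samples are i.i.d. from a mixture of a marked and an unmarked component. Draw $M$ independent points $y_1,\dots,y_M$ from the marked component. Define a random law $P$ by replacing that component with the uniform law on these atoms.

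Let $y'_j=y_j$, except that with a gate we lower its first coordinate to $\sqrt{\lambda_1}g_*$. Let $\bar y$ be the mean of the $y'_j$, and let $u=\bar y/\|\bar y\|$, or the first basis vector if $\bar y=0$.

The vector $\bar y$ is Gaussian, with covariance at most $\lambda_1I$ and $\mathbb E\|\bar y\|^2=\Delta$. By the Gaussian Poincaré inequality,
$$\mathbb E(\|\bar y\|-\sqrt\Delta)^2\le2\operatorname{Var}\|\bar y\|\le2\lambda_1.$$
Since $u_1\ge0$ when there is a gate,
$$u^\top y_j\ge\|\bar y\|+u^\top(y'_j-\bar y).$$
Each $y'_j-\bar y$ is centered, independent of $\bar y$, and has covariance at most $\Sigma$. Apply the Chebyshev and Markov inequalities. Except with probability $e_0=3\lambda_1/(\zeta s^2)$, at least a fraction $1-\zeta$ of the atoms satisfy $u^\top y_j\ge\sqrt\Delta-2s$. Their total mass exceeds $\epsilon$, so $\eta(P)\ge\sqrt\Delta-2s$.

Sample from $P$ by drawing the marks and a uniform atom index for each marked sample. These choices are independent of $\theta$ and the atoms. Given at most $K$ marked samples, the indices are distinct with probability at least $\prod_{i<K}(1-i/M)$. Given such marks and distinct indices, and averaging over $\theta$ and the atoms, the data have exactly the law $Q(\cdot\mid\text{marks})$.

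Validity holds for every realization of $P$. Therefore
$$\delta\ge\prod_{i<K}(1-i/M)\cdot\Big(Q(\check\eta<\sqrt\Delta-2s)-\mathbb P(\mathrm{Bin}(T,\pi p)>K)-e_0\Big).\qquad∎$$

### A.5 Proof for Propositions 2(b) and 3(b)

*Proof of Proposition 2(b).* Let $(\beta_i)$ maximize (3). We realize its bounded coordinates through a hidden cluster and its large coordinates through the gate.

Fix $\tau\in(0,1/10)$, and choose $B$ so that $h(\beta)\ge(1-\tau)\beta$ for $\beta>B$. Define
$$\mathcal I=\{i\ge2:\beta_i\le B\},\qquad L_2=\frac1{2k}\sum_{i\in\mathcal I}h(\beta_i),\qquad L_1=L-L_2\ge0.$$
The constraint in (3) gives
$$\rho\le\frac1k\sum_{i\in\mathcal I}\lambda_i\beta_i+\frac{2\lambda_1L_1}{1-\tau}+\frac{\lambda_1B}k.\tag{12}$$
Use the gated model with
$$\pi=\tfrac12e^{-(1-\tau)L_1},\qquad p=\frac{(1+\tau)\epsilon}\pi,\qquad v_i=\frac{\beta_i\,1\{i\in\mathcal I\}}{(1+2\tau)k}.$$
Gaussian tail estimates give $g_*^2\ge2(1-\tau)L_1-O(\log L)$. Also, $L_p=L_2+\tau L_1-O(1)$. Hence $p\to0$ and $L_p\ge(1-o(1))L_2$.

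Condition on the first coordinates $(g_{t1})$, which the perturbation leaves unchanged. The number $N$ of samples passing the gate satisfies $\kappa=pN=(1+\tau+o(1))k$ with probability tending to one. For such $N$, eventually $\kappa v_i\le\beta_i\le B$ on $\mathcal I$, and
$$\sum_ih(\kappa v_i)\le2kL_2\le2(1-\tau/2)\kappa L_p.$$
Apply Lemma 3 to the remaining coordinates of these $N$ samples. It shows that $Q$ is within $o(1)$ of $N(0,\Sigma)^{\otimes T}$ in total variation.

Now apply Lemma 4 with
$$K=\lfloor(1+2\tau)k\rfloor,\qquad M=\Big\lceil\frac{(1+2\tau)^2k^2}{2(1-\tau)\ell}\Big\rceil,\qquad\zeta=\frac\tau2,\qquad s=\tau\sqrt\Lambda.\tag{13}$$
Since $K/M\to0$, the product in that lemma is at least $e^{-(1-\tau+o(1))\ell}$. Its first term therefore vanishes, as $\delta=2e^{-\ell}$. The second vanishes because $T\pi p=(1+\tau)k\to\infty$. The third vanishes because $\Lambda\ge2\lambda_1L$. Finally, (12) gives
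$$\Delta=\lambda_1g_*^2+\frac{(1-p)^2}{(1+2\tau)k}\sum_{i\in\mathcal I}\lambda_i\beta_i+\frac{\operatorname{tr}\Sigma-\lambda_1}M\ge(1-5\tau-o(1))\Lambda.$$
Thus $\check\eta\ge(\sqrt{1-5\tau}-2\tau-o(1))\sqrt\Lambda$ with probability tending to one, under $Q$ and hence under $N(0,\Sigma)^{\otimes T}$. Since $\tau$ is arbitrary, the claim follows. ∎

*Proof of Proposition 3(b).* Use no gate and $p=1/2$. If $\|\Sigma\|_F\ge\lambda_1\sqrt T$, set $v_i=\lambda_i/(4\|\Sigma\|_F\sqrt T)$. Otherwise set $v_i=0$.

The overlap $r$ is a sum of $T$ independent uniform signs divided by four, and $|r|v_i\le1/16$. By (10), the second moment of the likelihood ratio is at most
$$\mathbb Ee^{r^2/(16T)}\le(1-1/128)^{-1/2}<1.004.$$
The total variation distance from the Gaussian sample is thus below $0.04$.

In Lemma 4 take $K=T$, $M=20T^2$, $\zeta=\alpha-1/2$ and $s^2=30\lambda_1/\zeta$. Its right side is at most $0.25/0.975+0.1<0.36$. Hence, on Gaussian data, $\check\eta\ge\sqrt\Delta-2s$ with probability at least $1/2$, where
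$$\Delta\ge\frac{\|\Sigma\|_F}{16\sqrt T}+\frac{\operatorname{tr}\Sigma}{20T^2}-\lambda_1.$$
Validity at the Gaussian law itself gives $\check\eta\ge\sqrt{\lambda_1}\,\Phi^{-1}(\alpha)$ with probability at least $3/4$. The larger of these two deterministic thresholds has the claimed size. ∎

## B Supplementary for Section 4

### B.1 Proof for Proposition 4

If $\|u\|_1=1$ and $u^\top\xi_t>\eta_0$ for $m$ residuals, their mean has supremum norm greater than $\eta_0$. The first paragraph of Appendix A.2 therefore proves validity. For an $I$-sub-Gaussian law, a union bound gives, with probability at least $1-e^{-k}$,
$$\hat\eta_\square^2\le\frac2m\big(\log(2n)+k(L+2)\big)=(1+o(1))\Lambda_\square.$$

For the lower bound, pass to subsequences. If $n$ is bounded, validity at $N(0,I)$ suffices, since $\Phi^{-1}(\alpha)^2\sim2L\sim\Lambda_\square$.

Suppose $n\to\infty$. Fix a small $\tau>0$, put $p=(1+\tau)\epsilon$, and define $\eta_0$ by
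$$\bar\Phi(\eta_0)=p\,n^{-(1-\tau)/((1+2\tau)k)}.$$
Then $\eta_0^2\ge(1-3\tau-o(1))\Lambda_\square$. Relative to $N(0,I)$, let $P_i$ have density $p/\bar\Phi(\eta_0)$ on $\{y_i\ge\eta_0\}$ and $(1-p)/\Phi(\eta_0)\le1$ elsewhere. Under $P_i$, coordinate $i$ has VaR at least $\eta_0$.

Let $\mathcal L_i$ be the likelihood ratio of $P_i^{\otimes T}$, set to zero when more than $(1+2\tau)k$ samples have coordinate $i$ at least $\eta_0$. Under the Gaussian law, the $\mathcal L_i$ are i.i.d., have mean $1-o(1)$, and are bounded by $n^{1-\tau}$. Their average thus has variance at most $n^{-\tau}$. Hence $\frac1n\sum_iP_i^{\otimes T}$ is within $o(1)$ of the Gaussian law in total variation. Validity gives $\mathbb P(\check\eta<\eta_0)\le\delta+o(1)\to0$. ∎

### B.2 Proof for Proposition 5

The maximizer of (3) has all coordinates equal to $\beta$, where $h(\beta)=2kL/n\to0$. Fix a small $\tau>0$. Use no gate, $p=(1+\tau)\epsilon$, $v_i=v=\beta/((1+2\tau)k)$, and the parameters (13). By Lemma 3, $Q$ is within $o(1)$ of the Gaussian law in total variation.

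Follow the proof of Lemma 4, conditioning on at most $K$ marked samples with distinct atom indices. Let $y^\circ$ be the mean of the unused atoms, and put
$$w=y^\circ-\mathbb E[y^\circ\mid\xi_1,\dots,\xi_T],\qquad u=w/\|w\|.$$
The atoms and the data are jointly centered Gaussian and i.i.d. across coordinates. Thus $u$ is uniform on the sphere and independent of the data. The Gaussian posterior formula for $\theta$ gives
$$\mathbb E\|y^\circ-w\|^2\le nv^2\|a\|^2=O(\beta\rho)=o(\Lambda),$$
since $\|a\|^2\le K+p^2T=O(k)$.

As in Lemma 4, $\|y^\circ\|\ge(1-C\tau)\sqrt\Lambda$ with probability tending to one. A bound of the same form holds for $u^\top y^\circ\ge\|y^\circ\|-2\|y^\circ-w\|$. For each unused atom, $y_j-y^\circ$ is centered, independent of $u$, and has covariance at most $I$. The unused atoms form a fraction $1-o(1)$ of all atoms. The Chebyshev and Markov inequalities therefore show that, with probability tending to one, the VaR of $P$ in direction $u$ is at least $(1-C\tau)\sqrt\Lambda$.

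The last step of Lemma 4 now applies with $\sup_{y\in\mathcal U}u^\top y$ in place of $\check\eta$. Letting $\tau\downarrow0$ finishes the proof. ∎

## C Auxiliary Lemmas

The first two lemmas can be found in Boucheron et al. (2013), and the third in Vershynin (2018, Chapter 4).

**Lemma 5 (Bennett's inequality).** *Let $r$ be a sum of independent centered variables bounded by one in absolute value, with total variance at most $v$. Then, for $y\ge0$,*
$$\mathbb P(\pm r\ge y)\le e^{-v\phi(y/v)},\qquad\phi(x)=(1+x)\log(1+x)-x.$$
*Here $\phi(x)\ge x\log(x/e)$, and $\phi(x)/x^2$ is decreasing.*

**Lemma 6 (Gaussian Poincaré inequality).** *If $Y$ is Gaussian with covariance at most $\lambda I$ and $f$ is 1-Lipschitz, then $\operatorname{Var}f(Y)\le\lambda$.*

**Lemma 7 (Nets).** *The unit sphere of $\mathbb R^d$ has an $s$-net of size at most $(1+2/s)^d$. Over a $1/2$-net, $\|y\|\le2\max_uu^\top y$ for every vector $y$. Over a $1/4$-net, $\|\Omega\|\le2\max_u|u^\top\Omega u|$ for every symmetric matrix $\Omega$.*
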